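\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\conv}{\operatorname{conv}}
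\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ri}{\operatorname{ri}}

\title{\textbf{Optimistic Closure versus Linear Transitions:\\ Rigidity and a Square-Root Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret bound of optimistic Least-Squares Value Iteration (LSVI-UCB) is usually stated for linear MDPs. Its proof needs only \emph{optimistic closure}: the truncated, bonus-augmented value functions of the algorithm must have linear Bellman backups. This condition is commonly regarded as a weaker substitute for linear transitions, but little is known about the dynamics it permits.

We study this question for features that contain an intercept, as those of every linear MDP do. With two actions, optimistic closure is \emph{equivalent} to linearity of the transitions, once states whose features have the same convex hull are identified. The equivalence extends to four actions on countable state spaces, and to any number of actions whose indicators are linear in the features. Both thresholds, two and four, are sharp. In general, closure is exponentially weaker, and we determine the exponent. In dimension $d$, a deterministic transition can have at most $d$ distinguishable successors in a linear MDP, and infinitely many under Bellman completeness. Under optimistic closure, the maximum is $2^{\sqrt{2d}}$ up to a factor of three. For stochastic transitions, we show that the Bellman operator on linear action-value functions is a signed mixture of those of two linear MDPs, with total weight arbitrarily close to $\sqrt d$. This weight is optimal up to an additive constant.
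\end{abstract}

\section{Introduction}

Guarantees for Reinforcement Learning (RL) with linear function approximation rest on assumptions that tie the features to the dynamics. The standard one is the \emph{linear Markov Decision Process} (MDP), in which the law of the next state is a linear function of a known $d$-dimensional feature vector \cite{yang2019,jin2020}. Jin, Yang, Wang and Jordan \cite{jin2020} proved that in this model the algorithm LSVI-UCB has regret $\tilde{\mathcal O}(\sqrt{d^3H^3T})$ over $T$ steps with horizon $H$. The model is restrictive. For instance, a deterministic linear transition can lead to only $d$ different states.

In their concluding section, Jin et al.\ observe that their proof uses less. The transition operator need only act linearly on the value functions that LSVI-UCB can produce, which are formed by adding an elliptical bonus to a linear function, maximizing over actions, and truncating at $H$. They suggest that for structured features this could be a useful relaxation. Wang et al.\ \cite{wang2021} named the condition \emph{optimistic closure} and based a regret analysis on it. It lies between linear transitions and \emph{Bellman completeness}, which imposes the same requirement without the bonus and the truncation \cite{zanette2020}.

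The two outer conditions come with familiar examples: tabular and latent-variable models on one side, and linear control systems on the other. The middle condition is phrased through the internals of an algorithm, and it is not apparent which systems satisfy it. We therefore ask:
\begin{center}
\textbf{What does optimistic closure say about the transition dynamics?}
\end{center}

Our answer has two parts. The first is that in many standard settings the relaxation gains nothing. Call the convex hull of the features available at a state its \emph{menu}. Suppose the features contain an intercept, which is necessary for a linear MDP. Then closure forces the law of the next menu to be linear if there are two actions, if there are at most four actions and countably many states, or if the action indicators are linear in the features. The statement fails for three actions, and for five actions on a finite state space.

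The second part is that in general the relaxation is exponentially large, and follows a square-root law. Table~\ref{tab} lists three measures of how rich a single transition can be. For each one we prove an upper bound under optimistic closure and construct an MDP that nearly attains it. In particular, there are closed MDPs of dimension $d$ that can be approximated by a linear MDP only in dimension $2^{\Omega(\sqrt d)}$, whatever features are chosen. The square root has a simple source. Closure makes the joint law of any \emph{two} greedy value functions linear, and on suitable menus it requires nothing more, although the bonus has order $d^2$ parameters.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Largest possible value of & Linear MDP & Optimistic closure & Completeness\\
\midrule
successor menus (deterministic case) & $d$ & $\Theta(2^{\sqrt{2d}})$ & $\infty$\\
bits transmitted with margin one & $\lfloor\log_2 d\rfloor$ & $\sqrt{2d}+\mathcal O(1)$ & $d-1$\\
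weight as a signed mixture of linear MDPs & $1$ & $\sqrt d-\mathcal O(1)$ & $d-\mathcal O(1)$\\
\bottomrule
\end{tabular}
\caption{One transition in dimension $d\ge2$. The quantities are defined in Section~\ref{sec:general}. The middle column is given by Theorems~\ref{thm:sep} and~\ref{thm:root}. The outer columns are elementary (Appendix~\ref{app:outer}).}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Linear MDPs:} Nearly minimax regret is now attainable in polynomial time \cite{he2023,agarwal2023}. Lee and Oh \cite{lee2024} study the limits of the model and show that sparse transitions force a large dimension. The closest predecessor of our rigidity theorem is Proposition~5.1 of \cite{jin2020}. It shows that, on a finite state space and under a mild condition on the features, closure of the linear class under the Bellman operators of \emph{all} policies forces linear transitions. Its proof changes a policy at one state at a time. Optimistic closure supplies only a finite-dimensional family of test functions, so that argument is unavailable.

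\paragraph{Optimistic closure:} The only earlier separation from linear MDPs that we know of is due to Wang et al.\ \cite{wang2021}. Their two-action example places the second-step features on a short segment of a ray through the origin. There the bonus is linear and the truncation is never active. Such features have no intercept, and Theorem~\ref{thm:rigid} shows that with an intercept no two-action example of this kind exists. Our separations have an intercept and hold for all values of the bonus parameters.

\paragraph{Bellman completeness:} Zanette et al.\ \cite{zanette2020} showed that completeness is strictly weaker than linearity and suffices statistically. Golowich and Moitra \cite{golowich2024} pointed out that the usual bonus and truncation need not preserve it, and gave an efficient algorithm for a constant number of actions. Efficient algorithms followed for deterministic transitions \cite{wu2025,mhammedi2026} and, recently, for stochastic transitions with any finite action set \cite{fan2026}. Our upper bounds quantify how much of this class is lost by insisting on closure.

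\paragraph{Techniques from other areas:} Comparing models through their backups on a class of functions is the value equivalence principle of Grimm et al.\ \cite{grimm2020}. A random convex body is determined by the probabilities that it lies in given convex sets \cite{molchanov2005}. Our rigidity question is the version of this problem in which only convex quadric regions are available. Our notion of transmitted bits is that of a random access code \cite{ambainis2002}. The lower bound for signed mixtures mirrors the gap between biases $1/n$ and $1/\sqrt n$ in parity-oblivious multiplexing \cite{spekkens2009,chailloux2016}. We also use the optimal design argument of Kiefer and Wolfowitz \cite{kiefer1960}, standard monomials \cite{anstee2002}, and barycentric spanners \cite{awerbuch2008}.

\section{Preliminaries}

We consider an episodic MDP with horizon $H\ge2$, a set $\cA$ of $A<\infty$ actions, and a measurable state space $\cS_h$ for each step $h\in[H]$. The setting of \cite{jin2020} is the case in which all $\cS_h$ coincide. The kernel $\P_h(\cdot|x,a)$ is a probability measure on $\cS_{h+1}$, and we write $\P_hF(x,a)=\int F(x')\,\P_h(\dd x'|x,a)$. A measurable feature map assigns to each state-action pair a vector $\phi(x,a)\in\R^d$ with $\|\phi(x,a)\|\le1$. Rewards are linear in $\phi$ throughout.

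\begin{assumption}[Intercept]\label{ass}
For each $h$ there is $c_h\in\R^d$ with $\|c_h\|\le\sqrt d$ such that $c_h^\top\phi(x,a)=1$ on $\cS_h\times\cA$.
\end{assumption}

We make this assumption throughout. Every linear MDP in the sense of \cite{jin2020} satisfies it, by their Proposition~A.1 and their normalization.

All our statements concern one step $h<H$ at a time. We fix such a step and abbreviate
\[
\P=\P_h,\qquad \cZ=\cS_h\times\cA,\qquad \cX=\cS_{h+1},\qquad c=c_{h+1}.
\]
Let $\cL$ be the space of functions $z\mapsto w^\top\phi(z)$ on $\cZ$. It has dimension at most $d$ and contains the constants. Following \cite{golowich2024}, we call a bounded measurable $F:\cX\to\R$ \emph{Bellman-linear} if $\P F\in\cL$.

\subsection{Optimistic closure}

For $w\in\R^d$ and a positive semidefinite matrix $M$, define
\[
f_{w,M}(u)=w^\top u+\sqrt{u^\top Mu},\qquad U_{w,M}(x)=\max_{a\in\cA}f_{w,M}(\phi(x,a)),\qquad G_w(x)=\max_{a\in\cA}w^\top\phi(x,a).
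\]
We call $G_w=U_{w,0}$ a \emph{greedy value function}. The value class of LSVI-UCB \cite[Lemma~D.6]{jin2020} is
\[
\cV=\bigl\{\min\{U_{w,\beta^2\Lambda^{-1}},H\}\ :\ \|w\|\le L,\ 0\le\beta\le B,\ \Lambda\succeq\lambda I\bigr\}.
\]
Here $B,\lambda>0$ and $L>H\sqrt d$ are arbitrary. The analysis in \cite{jin2020} has $L\ge2H\sqrt d$. Lemma~\ref{lem:pairs} below shows that the particular values play no role.

\begin{definition}
The kernel $\P$ is
\begin{itemize}
\item \emph{linear} if $\P(\cdot|z)=\langle\phi(z),\mu(\cdot)\rangle$ for a vector $\mu$ of finite signed measures;
\item \emph{(optimistically) closed} if every $V\in\cV$ is Bellman-linear;
\item \emph{(Bellman) complete} if every $G_w$ is Bellman-linear.
\end{itemize}
An MDP has one of these properties if each of its kernels does.
\end{definition}

Closure is Eq.~(7) of \cite{jin2020}. Each property in the list implies the next. The word kernel always means a probability kernel.

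The \emph{menu} of a state $x$ is the polytope $\cK(x)=\conv\{\phi(x,a):a\in\cA\}$. We give the set of menus the Hausdorff metric and its Borel $\sigma$-field. Since $f_{w,M}$ is convex, $U_{w,M}(x)$ is its maximum over $\cK(x)$. Thus $\cV$ cannot distinguish two states with the same menu, and the most that closure could imply is that the law of the next \emph{menu} is linear.

\section{Main Results}

Our first theorem gives conditions under which this strongest possible conclusion holds.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\P$ be closed, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $A\le2$.
\item[(ii)] The action indicators are linear: there are vectors $v_a$ with $v_a^\top\phi(x,b)=\one\{a=b\}$ on $\cX\times\cA$.
\item[(iii)] $\cX$ is countable and every menu is a simplex or a quadrilateral. The condition on the menus always holds if $A\le4$.
\item[(iv)] $\cX$ is countable and no two distinct menus share a vertex.
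\end{enumerate}
Then there is a linear kernel $\P'$ such that, for every $z\in\cZ$, the next menu has the same law under $\P'(\cdot|z)$ as under $\P(\cdot|z)$. If moreover $\cX$ is a standard Borel space and distinct states have distinct menus, then $\P$ itself is linear.
\end{theorem}

Case (ii) covers the common architecture $\phi(x,a)=e_a\otimes\psi(x)$, as well as any feature map that includes a one-hot code of the action. Case (iv) covers generic features on a finite state space. In all four cases, a learner that observes states through their menus and plays vertices has the same experience under $\P$ and $\P'$. For such a learner, assuming closure is the same as assuming a linear MDP.

The bounds on the number of actions cannot be improved.

\begin{theorem}[Sharp thresholds]\label{thm:sharp}
In each of the following settings there is a closed MDP with a kernel $\P$ such that no linear kernel $\P'$ satisfies $\P'V=\P V$ for all $V\in\cV$.
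\begin{enumerate}
\item[(a)] $A=3$.
\item[(b)] $A=5$, the state space is finite, and the transitions are deterministic.
\end{enumerate}
In (b), the number of distinct successor menus can be $\Omega(d^{5/4})$ as $d\to\infty$.
\end{theorem}

Hence closure always reduces to linearity if and only if $A\le2$. Among finite or countable MDPs, it always does so if and only if $A\le4$.

\subsection{Results for general action sets}\label{sec:general}

Part of Theorem~\ref{thm:rigid} survives with no conditions at all. Let $\pi_w$ be the policy that maximizes $w^\top\phi(x,a)$ and breaks ties toward the lexicographically largest feature.

\begin{proposition}\label{prop:played}
If $\P$ is closed, then for every $w$ and every Borel set $D\subseteq\R^d$, the function $z\mapsto\P(\{x:\phi(x,\pi_w(x))\in D\}\,|\,z)$ belongs to $\cL$.
\end{proposition}

So the features played by any one greedy policy evolve linearly. What can fail to be linear is the joint law of the features that different policies would play at the same state. We measure this failure in two ways. The first counts the independent pieces of information about the current state-action pair that greedy value functions can recover from the next state.

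\begin{definition}
The kernel $\P$ \emph{transmits $n$ bits with margin $\gamma>0$} if there are pairs $z_s\in\cZ$, indexed by $s\in\{\pm1\}^n$, and greedy value functions $G_1,\dots,G_n:\cX\to[-1,1]$, such that $s_i\,\P G_i(z_s)\ge\gamma$ for all $s$ and $i$.
\end{definition}

The second measures how far one must extrapolate from linear MDPs to reproduce the Bellman operator on linear action-value functions.

\begin{definition}
The \emph{mixture weight} $\Gamma(\P)$ is the infimum of all $\Gamma\ge1$ for which there are linear kernels $\P_+,\P_-$ with
\[
\P G_w=\tfrac{\Gamma+1}{2}\,\P_+G_w-\tfrac{\Gamma-1}{2}\,\P_-G_w\qquad\text{for all }w\in\R^d.
\]
\end{definition}

\begin{theorem}[Exponential separation]\label{thm:sep}
For every $d\ge2$ there are an integer $n$ with $\sqrt{2d}-\frac32<n<\sqrt{2d}$ and a finite, deterministic, closed MDP of dimension $d$ with at most $5n$ actions, whose first kernel $\P$ has the following properties.
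\begin{enumerate}
\item[(a)] It has $2^n$ distinct successor menus and transmits $n$ bits with margin one.
\item[(b)] Suppose a kernel $\P'$ is linear in some feature map of dimension $r$, and $|\P'G_w-\P G_w|\le\epsilon<1$ on $\cZ$ whenever $|G_w|\le1$ on $\cX$. Then $r\ge\exp((1-\epsilon)^2n/2)$.
\item[(c)] Suppose signed measures $\tilde\P(\cdot|z)$ are linear in some feature map of dimension $r$, and each is within $\ell_1$ distance less than one of $\P(\cdot|z)$. Then $r\ge2^n$.
\end{enumerate}
\end{theorem}

This confirms the suggestion of \cite{jin2020} in a strong form. An analysis based on closure treats this MDP in dimension $d$. By (b) and (c), an analysis based on linear transitions needs dimension $2^{\Omega(\sqrt d)}$, even if it tolerates a constant misspecification. The next theorem shows that the example is extremal.

\begin{theorem}[Square-root law]\label{thm:root}
Let $\P$ be closed, with any state space and any finite action set.
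\begin{enumerate}
\item[(a)] If $\P$ is deterministic, then it has at most $2^{\sqrt{2d}}$ distinct successor menus.
\item[(b)] If $\P$ transmits $n$ bits with margin $\gamma$, then $n\le(1+\sqrt{2d})/\gamma^2$.
\item[(c)] $\Gamma(\P)\le\sqrt d$.
\end{enumerate}
Moreover, for every $d\ge2$ there is a finite closed MDP with a kernel satisfying $\Gamma(\P)\ge\lfloor\sqrt{d-1}\rfloor$.
\end{theorem}

All our examples obey the normalization used in \cite{jin2020}: the backup of any $V\in\cV$ has a coefficient vector of norm at most $\sqrt d\,\sup|V|$.

\section{Mechanisms}

This section describes the ideas behind the results. Complete proofs are in the appendices.

\paragraph{Step 1: Closure makes pairs of greedy values linear.} The intercept lets us move a value function up or down relative to the truncation level. Differentiating in this shift shows that the whole distribution function of $U_{w,M}(x')$ is linear in $\phi$. Next, a bonus of rank one is an absolute value, and
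\[
w^\top u+|m^\top u|=\max\{(w+m)^\top u,\ (w-m)^\top u\}.
\]
The maximum over actions commutes with this maximum, and the two terms can be shifted separately. It follows that the \emph{joint} law of $(G_{w_1}(x'),G_{w_2}(x'))$ is linear, for any $w_1$ and $w_2$.

\paragraph{Step 2: Decide when these tests determine the menu.} With two actions, $G_w$ and $G_{-w}$ reveal both projections of the features on $w$, and Fourier inversion recovers the law of the menu. On a countable state space we instead isolate one menu, by passing an ellipsoid through its vertices and perturbing it. This works for four vertices, because the conics through four points have no other common point. Five points determine a conic, and pentagons inscribed in a common circle give a counterexample. With three actions and a continuum of states, the obstruction is a classical relation among the tangents to a conic at three points. It yields a differential operator that annihilates every test function.

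\paragraph{Step 3: Hide everything except pairs.} Suppose every menu contains a fixed symmetric set of sign vectors with identity covariance. A convex quadric region that contains this set can exclude at most two of the points $\frac65e_1,\dots,\frac65e_n$. If the next state records $n$ bits by the presence of these points, then every function in $\cV$ depends on at most two bits. Closure then holds as soon as the current features span the polynomials of degree two, which takes about $n^2/2$ dimensions.

\paragraph{Step 4: Pairs cost a square.} Conversely, by Step 1, the products of $n$ greedy value functions have backups in a space of dimension $d$. This gives parts (a) and (b) of Theorem~\ref{thm:root}. For (c), write a signed linear kernel as the conditional mean of a function $k$ in the span of the greedy value functions, and use
\[
k=\frac{(\sqrt d+k)^2-(\sqrt d-k)^2}{4\sqrt d}.
\]
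Both squares are nonnegative and have linear backups. A suitable optimal design bounds the contribution of $k^2$ by $d$, which leaves total mass $\sqrt d$.

\section{Conclusion}

Optimistic closure coincides with the linear MDP assumption for few actions or linearly identified actions. In general it is exponentially weaker, and by each measure in Table~\ref{tab} it remains much stronger than Bellman completeness. We end with two comments on the scope of these results.

\paragraph{On approximate closure.} Theorem~\ref{thm:rigid} concerns exact closure, and has no counterpart in total variation. The functions in $\cV$ are Lipschitz in the features, while an arbitrarily small perturbation of the next menus can make their laws mutually singular. Theorem~\ref{thm:root}(b), on the other hand, is stable. For $|a|,|b|\le1$, direct integration gives
\[
ab=\int_{-2}^{2}\bigl[\max\{a,t\}+\max\{0,b+t\}-\max\{a,b+t\}\bigr]\,\dd t-2 .
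\]
Suppose that every $U_{w,M}$ bounded by $3$ has a backup within $\zeta$ of $\cL$. Then, on the pairs $z_s$, each $\P(G_iG_j)$ is within $12\zeta$ of $\cL$. This adds at most $12\zeta n^2$ to the right side of Eq.~\eqref{eq:bits} below, so $n\le(1+\sqrt{2d})/(\gamma^2-12\zeta)$ whenever $\gamma^2>12\zeta$.

\paragraph{On the remaining quantitative questions.} For five actions we know only the lower bound $\Omega(d^{5/4})$ on the number of deterministic successors, and we have not determined the growth rate for fixed $A\ge5$. For stochastic transitions, we have not determined whether every closed kernel can be approximated, on greedy value functions, by a single linear kernel of dimension $2^{\tilde{\mathcal O}(\sqrt d)}$.

\appendix

\section{Properties of Optimistic Closure}

Call a vector space of bounded measurable functions on $\cX$ \emph{stable} if it contains the constants and is closed under pointwise limits of uniformly bounded sequences. The Bellman-linear functions form a stable space, by dominated convergence and because the finite-dimensional space $\cL$ is closed under pointwise limits. We use the monotone class theorem in the following form: a stable space that contains the indicators of a $\pi$-system contains every bounded function measurable with respect to the $\sigma$-field it generates.

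\begin{lemma}[Distributions and pairs]\label{lem:pairs}
A stable space that contains $\cV$ also contains $g(U_{w,M})$ and $g(G_{w_1},G_{w_2})$ for all vectors $w,w_1,w_2$, all $M\succeq0$, and all bounded Borel functions $g$ on $\R$ and $\R^2$, respectively. In particular, all these functions are Bellman-linear when $\P$ is closed.
\end{lemma}

\begin{proof}
Let $M\succ0$ and $t\in\R$, and put $U=U_{w,M}$. For small $\epsilon>0$, the parameters
\[
w'=Hc+\epsilon(w-tc),\qquad\beta=B,\qquad\Lambda=(B/\epsilon)^2M^{-1}
\]
are admissible, because $\|Hc\|<L$. They define the function $H+\epsilon\min\{U-t,0\}\in\cV$. So $\min\{U-t,0\}$ is in the space, and by taking limits the same holds for $M\succeq0$. The space therefore contains
\[
\one\{U\le t\}=\lim_{\eta\downarrow0}\ \eta^{-1}\bigl[\min\{U-t,0\}-\min\{U-t-\eta,0\}\bigr].
\]
The monotone class theorem gives the first claim.

For the second claim, let $v_i=w_i-t_ic$, $w=(v_1+v_2)/2$ and $m=(v_1-v_2)/2$. Then
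\[
U_{w,mm^\top}=\max\{G_{w_1}-t_1,\ G_{w_2}-t_2\}.
\]
Hence the space contains $\one\{G_{w_1}\le t_1,\ G_{w_2}\le t_2\}$ for all $t_1,t_2$, and the monotone class theorem applies again.
\end{proof}

Call $\nu=\sum_i\alpha_i\P(\cdot|z_i)$ a \emph{null measure} if the sum is finite and $\sum_i\alpha_i\phi(z_i)=0$. A function on $\cZ$ lies in $\cL$ exactly when it respects all linear relations among the features. Therefore
\begin{equation}\label{eq:null}
F\text{ is Bellman-linear}\quad\Longleftrightarrow\quad\int F\,\dd\nu=0\text{ for every null measure }\nu .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:played}]
We use the difference quotients by which \cite[Lemma~2.2]{fan2026}, following \cite{golowich2024}, treats the mean of the played feature. Write $u(x)=\phi(x,\pi_w(x))$ and $w_\eta=w+\sum_{j=1}^d\eta^je_j$. For fixed $x$ and small $\eta>0$, the vector $u(x)$ is the unique maximizer of $w_\eta$ over $\cK(x)$. Thus, for every $v\in\R^d$,
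\[
v^\top u(x)=\lim_{\eta\downarrow0}\lim_{\epsilon\downarrow0}\ \epsilon^{-1}\bigl[G_{w_\eta+\epsilon v}(x)-G_{w_\eta}(x)\bigr],
\]
where the inner limit always exists by convexity. By Lemma~\ref{lem:pairs}, the sine and cosine of each quotient are Bellman-linear. So are $\sin(v^\top u)$ and $\cos(v^\top u)$, by stability. The image under $u$ of any null measure thus has zero Fourier transform, and so it vanishes. Now apply Eq.~\eqref{eq:null}.
\end{proof}

All our examples are assembled by the next lemma.

\begin{lemma}[Building closed MDPs]\label{lem:build}
Let $\cX\times\cA$ carry bounded features in $\R^{d_0}$ on which some linear function equals one. Let $\alpha_1,\dots,\alpha_N$ be probability measures on $\cX$. Let $\cW\subseteq\R^N$ be a subspace that contains $(\alpha_j\{U_{w,M}\le t\})_{j\le N}$ for all $w$, $M\succeq0$ and $t$. Then, for each $d\ge\max\{d_0,\dim\cW\}$, there is a closed MDP of dimension $d$ satisfying Assumption~\ref{ass}, with $\cS_1=\{y_1,\dots,y_N\}$, $\cS_2=\cX$ and $\P_1(\cdot|y_j,a)=\alpha_j$. Its linear functions on $\cS_1$ are exactly the elements of $\cW$, and the families $\{U_{w,M}\}$ and $\{G_w\}$ on $\cX$ are the given ones.
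\end{lemma}

\begin{proof}
Take a basis of $\cW$, and let $\phi(y_j,a)$ list the $j$th entries of the basis vectors. Taking $t$ large shows that $\cW$ contains the all-ones vector. Give each step after the second a single state with one nonzero feature, and take any linear rewards. Pad all features with zeros.

John's theorem \cite{john1948} states that a symmetric convex body in $\R^k$ has a linear image that lies between the centered balls of radii $k^{-1/2}$ and $1$. Apply it at each step to the closed symmetric convex hull of the features, within their span. Then $\|\phi\|\le1$, and every linear function $g$ has a coefficient vector of norm at most $\sqrt d\sup|g|$. In particular, Assumption~\ref{ass} holds. Neither the padding nor the change of coordinates alters the families $\{U_{w,M}\}$ and $\{G_w\}$.

By construction, every $\one\{U_{w,M}\le t\}$ is Bellman-linear for $\P_1$. So is every $V\in\cV$, by the monotone class theorem. The later kernels are constant, hence linear.
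\end{proof}

To put these examples on a single state space, as in \cite{jin2020}, place $\cS_1$ and $\cS_2$ in orthogonal blocks of coordinates and send all of $\cS_2$ to one fixed state. This adds at most $d_0$ dimensions.

\section{Proof of Theorem~\ref{thm:rigid}}

\paragraph{Notation:} Let $E=\{u:c^\top u=1\}$ be the hyperplane that contains the menus. A \emph{quadratic} is a polynomial of degree at most two on $E$.

We first record the geometric fact needed in case (iii).

\begin{lemma}\label{lem:ellipsoid}
Let $S=\{p_1,\dots,p_m\}$ be the vertex set of a simplex or a quadrilateral in $E$, and let $X\subset E$ be countable. There is a strictly convex quadratic $q$ that vanishes on $S$ and at no point of $X\setminus S$. There are also quadratics $q_i$ with $q_i(p_j)=\one\{i=j\}$.
\end{lemma}

\begin{proof}
Let $I$ be the space of quadratics vanishing on $S$. We show that $I$ contains a strictly convex element, and that the common zero set of $I$ is $S$. This gives $q$: the strictly convex elements form a nonempty open subset of $I$, which cannot be covered by the countably many proper subspaces $\{q\in I:q(p)=0\}$, $p\in X\setminus S$.

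For a simplex, extend $S$ to an affine basis of $E$, with barycentric coordinates $\ell_1,\dots,\ell_d$. The space $I$ contains $\ell_j^2-\ell_j$ for all $j$, and $\ell_j$ for $j>m$. These have common zero set $S$, and $\sum_j(\ell_j^2-\ell_j)$ is strictly convex. Take $q_i=\ell_i$.

For a quadrilateral, choose affine coordinates $(u_1,u_2,\dots)$ centered where the diagonals cross. The vertices become $a_1e_1$, $-a_2e_1$, $b_1e_2$, $-b_2e_2$, with $a_i,b_i>0$. Then $I$ contains the strictly convex quadratic
\[
\frac{(u_1-a_1)(u_1+a_2)}{a_1a_2}+\frac{(u_2-b_1)(u_2+b_2)}{b_1b_2}+1+\sum_{j\ge3}u_j^2 .
\]
Let $p\notin S$. The lines of two adjacent sides meet only at a vertex, so for some pair of opposite sides both lines miss $p$. For each of these two lines, take an affine function that vanishes on it but not at $p$. Their product lies in $I$ and is nonzero at $p$. The same construction, applied to the two sides that do not contain $p_i$, gives $q_i$.
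\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $\nu$ be a null measure, and let $\bar\nu$ be its image under the map $\cK$. We first show that $\bar\nu=0$ in each case.

\emph{Case (i).} Write $u=\phi(x,1)$ and $v=\phi(x,2)$, with $v=u$ if $A=1$. Set
\[
\Phi_w(x)=e^{iw^\top u}+e^{iw^\top v}=e^{iG_w(x)}+e^{-iG_{-w}(x)}.
\]
The function
\[
\Phi_{w_1}\Phi_{w_2}-\Phi_{w_1+w_2}=e^{i(w_1^\top u+w_2^\top v)}+e^{i(w_1^\top v+w_2^\top u)}
\]
is a sum of terms that each involve at most two greedy value functions. By Lemma~\ref{lem:pairs}, its integral against $\nu$ is zero. That integral is the Fourier transform of the sum of the images of $\nu$ under $(u,v)$ and under $(v,u)$. So this sum vanishes. Since $\cK$ is a symmetric function of $(u,v)$, we get $\bar\nu=0$.

\emph{Case (ii).} Fix vectors $w_a$ for $a\in\cA$. Let $M_R=\sum_bm_bm_b^\top$, where $m_b=Rv_b+w_b/(2R)$. As $R\to\infty$,
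\[
\phi(x,a)^\top M_R\,\phi(x,a)=R^2+w_a^\top\phi(x,a)+\mathcal O(R^{-2}).
\]
Hence $U_{0,M_R}^2-R^2$ converges uniformly to $W(x)=\max_aw_a^\top\phi(x,a)$. By Lemma~\ref{lem:pairs} and stability, $g(W)$ is Bellman-linear for every bounded continuous $g$, and therefore so is $\one\{W\le0\}$. Replacing each $w_a$ by $w_a-t_ac$ shows that the image of $\nu$ under $(w_a^\top\phi(x,a))_{a\in\cA}$ vanishes on all lower orthants. So that image is zero, and
\[
\int\exp\Bigl(i\sum_aw_a^\top\phi(x,a)\Bigr)\nu(\dd x)=0 .
\]
The $w_a$ were arbitrary, so the image of $\nu$ under $(\phi(x,a))_{a\in\cA}$ vanishes. Thus $\bar\nu=0$.

\emph{Case (iii).} No three vertices of a polytope are collinear, so a polytope with at most four vertices is a simplex or a quadrilateral, as claimed in the theorem.

Let $q$ be any strictly convex quadratic. For large $t>0$, the function $q+t^2$ is nonnegative on $E$, so it is the restriction of a form $u^\top Mu$ with $M\succeq0$. Therefore
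\begin{equation}\label{eq:contain}
\one\{q\le0\text{ at every vertex of }\cK(x)\}=\one\{U_{0,M}(x)\le t\}
\end{equation}
is Bellman-linear.

Suppose that $\bar\nu\ne0$. Among the menus with nonzero mass, choose one, $\cK_0$, with the most vertices. Apply Lemma~\ref{lem:ellipsoid} to its vertex set $S=\{p_1,\dots,p_m\}$, with $X$ the set of all vertices of all menus. For $\sigma\in\{\pm1\}^m$ and small $\eta>0$, the quadratic $q-\eta\sum_i\sigma_iq_i$ is strictly convex. Substitute it in Eq.~\eqref{eq:contain} and let $\eta\downarrow0$. Writing $S'$ for the vertex set of a menu $\cK$, we find that
\[
F_\sigma(\cK)=\prod_{i:\,p_i\in S'}\one\{\sigma_i=1\}\prod_{p\in S'\setminus S}\one\{q(p)<0\}
\]
has zero integral against $\bar\nu$. The sum $\sum_\sigma\sigma_1\cdots\sigma_mF_\sigma(\cK)$ is zero unless $S\subseteq S'$, and it equals one at $\cK_0$. By the choice of $\cK_0$, its integral is $\bar\nu(\{\cK_0\})\ne0$. This is a contradiction.

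\emph{Case (iv).} There are countably many vertices, so some $w$ takes distinct values on all of them. Then $G_w(x)$ determines a vertex of $\cK(x)$, and hence $\cK(x)$ itself. Lemma~\ref{lem:pairs} gives $\bar\nu=0$.

\emph{Construction of $\P'$.} Choose $z_1,\dots,z_r$ whose features form a basis of the span of $\phi(\cZ)$. Write $\phi(z)=\sum_i\ell_i(z)\phi(z_i)$, with $\ell_i\in\cL$. Let $Q=\sum_i\P(\cdot|z_i)$, and let $\rho_i$ be the density of the menu law of $\P(\cdot|z_i)$ with respect to the image of $Q$ under $\cK$. The measure $\P(\cdot|z)-\sum_i\ell_i(z)\P(\cdot|z_i)$ is null. By what we have shown, $\sum_i\ell_i(z)\rho_i$ is therefore the density of the menu law of $\P(\cdot|z)$. It follows that
\[
\P'(\dd x|z)=\sum_i\ell_i(z)\,\rho_i(\cK(x))\,Q(\dd x)
\]
is a linear probability kernel with the required menu laws. Finally, an injective Borel map on a standard Borel space generates its $\sigma$-field, by the Lusin--Souslin theorem. In that case $\P'=\P$.
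\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

\subsection{Three actions}

\paragraph{Notation:} Let $E=\{u\in\R^3:u^{(1)}+u^{(2)}+u^{(3)}=1\}$, and let $D_i\subset E$ be the closed disc of radius $1/10$ about $e_i$. A state is a triple $x=(u_1,u_2,u_3)\in\cX=D_1\times D_2\times D_3$, with features $\phi(x,a)=u_a$. The three points are the vertices of $\cK(x)$, so the map $\cK$ is continuous and injective on the compact set $\cX$. Integrals over $\cX$ are with respect to Lebesgue measure.

\begin{lemma}\label{lem:rho}
There is a smooth function $\rho\not\equiv0$ on $\cX$ such that $\int g(U_{w,M})\,\rho=0$ for all $w$, all $M\succeq0$ and all bounded Borel $g$.
\end{lemma}

\begin{proof}
For smooth $F$, let $\partial^3F[v_1,v_2,v_3]$ be the mixed third derivative in which $u_i$ moves in the fixed direction $v_i$. Define a linear differential operator with polynomial coefficients by
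\[
\cD F=\partial^3F[u_2-u_1,\ u_3-u_2,\ u_1-u_3]-\partial^3F[u_3-u_1,\ u_1-u_2,\ u_2-u_3].
\]
The function $F_0=u_1^{(2)}u_2^{(3)}u_3^{(1)}$ has $\cD F_0=1$ at $(e_1,e_2,e_3)$. So there is a smooth $\psi$, compactly supported in the interior of $\cX$, with $\int\psi\,\cD F_0\ne0$. Integration by parts gives a smooth $\rho$ such that $\int F\rho=\int\psi\,\cD F$ for all smooth $F$. In particular, $\rho\not\equiv0$.

Fix $w$ and $M\succ0$. Then $f=f_{w,M}$ is smooth and convex on $E$. Put
\[
b_{ij}=\nabla f(u_i)^\top(u_j-u_i),\qquad\Delta=b_{12}b_{23}b_{31}-b_{13}b_{21}b_{32}.
\]
We claim that $\Delta=0$ whenever $f(u_1)=f(u_2)=f(u_3)=t$. This is a limiting form of Carnot's theorem on conics, and we verify it directly. The quadratic
\[
q(u)=u^\top Mu-(t-w^\top u)^2=(f(u)-t)\bigl(\sqrt{u^\top Mu}+t-w^\top u\bigr)
\]
vanishes at each $u_i$. Its gradient there is $k_i\nabla f(u_i)$, where $k_i=2(u_i^\top Mu_i)^{1/2}>0$. A quadratic on a line has opposite slopes at its two roots, so $k_ib_{ij}=k_jb_{ji}$. Hence $k_1k_2k_3\Delta=0$, which proves the claim.

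Now let $t$ be any number other than the minimum of $f$ on $E$. By convexity, $f$ has no critical point on the level $t$. Take a smooth $\chi:\R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$, and set
\[
F_\eta(x)=\prod_{i=1}^3\chi\Bigl(\frac{f(u_i)-t}{\eta}\Bigr),\qquad\text{so that}\qquad\cD F_\eta=\frac{\Delta}{\eta^3}\prod_{i=1}^3\chi'\Bigl(\frac{f(u_i)-t}{\eta}\Bigr).
\]
As $\eta\downarrow0$, each set $\{u\in D_i:t\le f(u)\le t+\eta\}$ has area $\mathcal O(\eta)$. The supremum of $|\Delta|$ on the product of these three sets tends to zero, by the claim and compactness. So $\int F_\eta\rho=\int\psi\,\cD F_\eta\to0$. Since $F_\eta\to\one\{U_{w,M}\le t\}$ pointwise, we obtain $\int\one\{U_{w,M}\le t\}\rho=0$.

This holds for all but at most one $t$, so the image of the measure $\rho\,\dd x$ under $U_{w,M}$ vanishes. The conclusion extends to $M\succeq0$ by testing against continuous functions and taking limits.
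\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Fix a continuous $F_0$ with $\int F_0\rho\ne0$, and let $\delta=|\int F_0\rho|/(3\int|\rho|)$. The map $\cK$ is a homeomorphism onto its compact image. So there is $\epsilon>0$ such that $|F_0(x)-F_0(x')|\le\delta$ whenever $\cK(x)$ and $\cK(x')$ are within Hausdorff distance $\epsilon$.

Partition $\{\rho\ne0\}$ into finitely many Borel cells, so that on each cell $\rho$ has constant sign and the menus are within distance $\epsilon$ of one another. Let $C_1,\dots,C_N$ be the cells of positive measure. Put $a_j=\int_{C_j}\rho$, and let $\alpha_j$ be the probability measure with density $\rho\one_{C_j}/a_j$. By Lemma~\ref{lem:rho}, we may apply Lemma~\ref{lem:build} with $\cW=\{v\in\R^N:\sum_ja_jv_j=0\}$. This yields a closed MDP with three actions.

Suppose that a linear kernel $\P'$ agrees with $\P=\P_1$ on $\cV$. Fix an action and write $\alpha'_j$ for the law of the next state from $y_j$ under $\P'$. The functions on which $\P'$ and $\P$ agree form a stable space. By Lemma~\ref{lem:pairs}, each $G_w$ therefore has the same law under $\alpha'_j$ and $\alpha_j$.

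Fix $x_j\in C_j$, and work in the original coordinates of $\R^3$. For each unit vector $w$, the bound $|G_w(x)-G_w(x_j)|\le\epsilon$ holds $\alpha_j$-almost surely, and hence $\alpha_j'$-almost surely. Taking a countable dense set of $w$ shows that $\cK(x)$ is $\alpha_j'$-almost surely within distance $\epsilon$ of $\cK(x_j)$. Thus $|\int F_0\,\dd\alpha'_j-\int F_0\,\dd\alpha_j|\le2\delta$.

Linearity of $\P'$ gives $\sum_ja_j\int F_0\,\dd\alpha_j'=0$. Consequently
\[
\Bigl|\int F_0\rho\Bigr|=\Bigl|\sum_ja_j\int F_0\,\dd\alpha_j\Bigr|\le2\delta\int|\rho|=\frac23\Bigl|\int F_0\rho\Bigr|,
\]
which is a contradiction.
\end{proof}

\subsection{Five actions}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Take $m$ distinct points $p_1,\dots,p_m$, in cyclic order, on the circle $\{(1,\cos\theta,\sin\theta)\}$. Let $\cX$ have one state $x_J$ for each $5$-element set $J\subseteq[m]$, with features $\{p_i:i\in J\}$.

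Fix $f=f_{w,M}$ and $t$, and consider the cyclic binary word $(\one\{f(p_i)\le t\})_{i\le m}$. We claim that it changes value at most four times. Increasing $t$ slightly, we may assume that no $f(p_i)$ equals $t$. Each change then gives a distinct zero of $f-t$ on the circle. It is also a zero of $q(u)=u^\top Mu-(t-w^\top u)^2$, which is a trigonometric polynomial of degree at most two. If there is any change, then $f(p_i)<t$ for some $i$. At that point $q<0$, so $q$ is not identically zero and has at most four zeros. This proves the claim.

The word determines the function $J\mapsto\one\{U_{w,M}(x_J)\le t\}$. These functions therefore span a space $\cW$ of dimension at most
\[
d_m=2\Bigl[1+\binom m2+\binom m4\Bigr].
\]
Apply Lemma~\ref{lem:build}, with any $d\ge d_m$, to the point masses at the states $x_J$. We get a finite closed MDP in which $y_J$ leads deterministically to $x_J$.

Suppose that a kernel $\P'$ agrees with $\P=\P_1$ on $\cV$, and hence on all $G_w$. In the original coordinates, $G_{p_i}\le2$, with equality exactly at the states $x_{J'}$ with $i\in J'$. So for each $i\in J$, the measure $\P'(\cdot|y_J,a)$ is supported on such states. This forces $\P'=\P$, which has rank $\binom m5$. It cannot be linear when $\binom m5>d$. For $m=16$ we have $\binom m5=4368>3882=d_m$. For large $d$, the largest $m$ with $d_m\le d$ gives $\binom m5=\Omega(d^{5/4})$.
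\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\paragraph{Notation:} Fix $n\ge1$. Take the first $n$ columns of a Sylvester--Hadamard matrix whose order lies in $[n,2n)$. Let $\cB$ be the list of the resulting rows and their negatives. It consists of fewer than $4n$ vectors in $\{\pm1\}^n$, it is symmetric, and the average of $bb^\top$ over $b\in\cB$ is $I$.

Let $\cX=\{x_s:s\in\{\pm1\}^n\}$. The state $x_s$ has an action with feature $(1,b)\in\R^{1+n}$ for each $b\in\cB$. For each $i\in[n]$ it has one further action, whose feature is $(1,\frac65e_i)$ if $s_i=1$ and $(1,0)$ otherwise. There are at most $5n$ actions. The greedy value function $G_i$ with weight vector $(-11,10e_i)$ satisfies
\begin{equation}\label{eq:read}
G_i(x_s)=s_i .
\end{equation}

The key lemma says that no bonus can read three of these bits.

\begin{lemma}\label{lem:two}
For all $w$ and $M\succeq0$, the function $s\mapsto U_{w,M}(x_s)$ depends on at most two coordinates of $s$.
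\end{lemma}

\begin{proof}
Write $f=f_{w,M}$ and $t_0=\max_{b\in\cB}f(1,b)$. By convexity, $f(1,0)\le t_0$. It suffices to show that $f(1,\frac65e_i)>t_0$ for at most two indices $i$.

Suppose there are three. Choose $t>t_0$ below all three values, and subtract $t$ from the first coordinate of $w$. Now $f(1,0)<0$, $f(1,b)<0$ for all $b\in\cB$, and $f(1,\frac65e_i)>0$ for three indices $i$.

The function $f$ is positively homogeneous and subadditive on $\R^{1+n}$. So $f(r+\delta,u)\le f(r,u)+\delta f(1,0)$ for $\delta>0$. Hence $r\mapsto f(r,u)$ decreases strictly from $+\infty$ to $-\infty$. Let $\kappa(u)$ be its unique zero, so that
\[
f(1,u)\le0\quad\Longleftrightarrow\quad\kappa(u)\le1 .
\]
We compute the form of $\kappa$. Consider the quadratic form
\[
q(v)=(w^\top v)^2-v^\top Mv=-f(v)f(-v).
\]
Since $f(-v)\ge-f(v)$, we have $q(1,0)>0$. So $r\mapsto q(r,u)$ is a quadratic whose leading coefficient is positive and independent of $u$. Its zeros are $\kappa(u)$ and $-\kappa(-u)$. The first is the larger, because $f(-\kappa(u),-u)\ge-f(\kappa(u),u)=0$. The quadratic formula now gives
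\[
\kappa(u)=a^\top u+\sqrt{u^\top Nu}
\]
for a vector $a$ and a symmetric matrix $N$. Here $N\succeq0$, since the zeros are real for every $u$.

For $b\in\cB$, the inequalities $\kappa(\pm b)\le1$ give $|a^\top b|+\sqrt{b^\top Nb}\le1$, and so $(a^\top b)^2+b^\top Nb\le1$. Averaging over $\cB$, we obtain
\[
\sum_{i=1}^n(a_i^2+N_{ii})\le1 .
\]
On the other hand, $\kappa(\frac65e_i)>1$ means $a_i+\sqrt{N_{ii}}>\frac56$. This implies $a_i^2+N_{ii}>\frac{25}{72}>\frac13$, which cannot hold for three indices.
\end{proof}

We also need the standard limit on what a kernel of low rank can transmit.

\begin{lemma}\label{lem:rank}
If a kernel $\P'$ is linear in some feature map of dimension $r$ and transmits $n$ bits with margin $\gamma$, then $r\ge\exp(\gamma^2n/2)$.
\end{lemma}

\begin{proof}
Among the features of the pairs $z_s$, choose a basis of their span with maximal volume. By Cramer's rule, each of these features is a combination of the basis with coefficients in $[-1,1]$. Let $Q$ be the sum of the next-state laws of the basis pairs. Then $Q$ has mass at most $r$, and $\P'(\cdot|z_s)\le Q$ for all $s$. Jensen's inequality gives
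\[
e^{\gamma^2n}\le\int\exp\Bigl(\gamma\sum_is_iG_i\Bigr)\dd Q\qquad\text{for every }s.
\]
The average of the right side over $s$ is at most $r\cosh(\gamma)^n\le re^{\gamma^2n/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $n$ be the largest integer with $1+n(n+1)/2\le d$. Then $n^2<2d\le(n+1)(n+2)<(n+\frac32)^2$. Let $\cW$ be the space of polynomials of degree at most two on $\{\pm1\}^n$, which has dimension $1+n(n+1)/2$. By Lemma~\ref{lem:two}, it contains every function $s\mapsto\one\{U_{w,M}(x_s)\le t\}$. Lemma~\ref{lem:build} gives a closed MDP in which $y_s$ leads deterministically to $x_s$.

Part (a) follows from Eq.~\eqref{eq:read}. In (b), the kernel $\P'$ transmits $n$ bits with margin $1-\epsilon$, so Lemma~\ref{lem:rank} applies. In (c), fix an action $a$. The matrix $(\tilde\P(x_{s'}|y_s,a))_{s,s'}$ differs from the identity by less than one in the $\ell_\infty$ operator norm. It is therefore invertible, so $r\ge2^n$.
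\end{proof}

\section{Proof of Theorem~\ref{thm:root}}

\subsection{Deterministic successors}

Let $z_1,\dots,z_N$ lead to states $x_1,\dots,x_N$ with distinct menus. A compact convex set is determined by its support function. So we can choose finitely many Boolean functions $b_k(j)=\one\{G_{w_k}(x_j)\le t_k\}$, $k\in[m]$, that together separate the indices $j\in[N]$. For $I\subseteq[m]$, put $b_I=\prod_{k\in I}b_k$. These products span $\R^N$. By Lemma~\ref{lem:pairs}, those with $|I|\le2$ span a space of dimension at most $d$.

Order the subsets of $[m]$ by size, and break ties by $\sum_{k\in I}2^k$. Call $I$ \emph{standard} if $b_I$ is not in the span of the earlier products. The standard sets index a basis of $\R^N$, so there are $N$ of them.

Suppose that $I$ is not standard, so that $b_I=\sum_{J\prec I}a_Jb_J$. For $k\notin I$ we get $b_{I\cup\{k\}}=\sum_{J\prec I}a_Jb_{J\cup\{k\}}$, and each $J\cup\{k\}$ precedes $I\cup\{k\}$. Hence $I\cup\{k\}$ is not standard either. It follows that subsets of standard sets are standard.

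Every standard set is therefore a clique of the graph whose vertices and edges are the standard sets of sizes one and two. That graph has at most $d$ vertices and edges in total. Lemma~\ref{lem:clique} gives $N\le2^{\sqrt{2d}}$, which is part (a). \qed

\subsection{Transmitted bits}

Give the functions on $\{\pm1\}^n$ the inner product of the uniform measure. Let $\Pi$ be the orthogonal projection onto $\{s\mapsto g(z_s):g\in\cL\}$, so that $\tr\Pi\le d$. Put $\chi_{ij}(s)=s_is_j$ and $g_{ij}(s)=\P(G_iG_j)(z_s)$. Then $\|g_{ij}\|\le1$, and $\Pi g_{ij}=g_{ij}$ by Lemma~\ref{lem:pairs}. Jensen's inequality gives
\begin{equation}\label{eq:bits}
\gamma^2n^2\le\E_s\,\P\Bigl[\Bigl(\sum_is_iG_i\Bigr)^2\Bigr](z_s)\le n+2\sum_{i<j}\langle\chi_{ij},g_{ij}\rangle\le n+2\sum_{i<j}\|\Pi\chi_{ij}\| .
\end{equation}
The $\chi_{ij}$ are orthonormal, so $\sum_{i<j}\|\Pi\chi_{ij}\|^2\le d$. By the Cauchy--Schwarz inequality, the right side of Eq.~\eqref{eq:bits} is at most $n+n\sqrt{2d}$. This is part (b). \qed

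\subsection{Signed mixtures}

\paragraph{Notation:} Let $\cF$ be the linear span of the functions $G_w$. It contains $1=G_c$. By Lemma~\ref{lem:pairs}, the product of any two elements of $\cF$ is Bellman-linear. So there are symmetric bilinear forms $\Sigma_v$ on $\cF$, depending linearly on $v\in\operatorname{span}\phi(\cZ)$, such that
\[
\Sigma_{\phi(z)}(F,F')=\P(FF')(z).
\]
Let $C=\conv\phi(\cZ)$, with closure $\bar C$ and relative interior $\ri C$. Then $\Sigma_v\succeq0$ for all $v\in\bar C$. Each $u\in C$ is a finite convex combination of features. If $Q_u$ is the corresponding mixture of next-state laws, then $\Sigma_u$ is the inner product of $L^2(Q_u)$.

For $u\in\ri C$ and $v\in\bar C$, we can write $u=\alpha v+(1-\alpha)v'$ with $\alpha\in(0,1)$ and $v'\in C$. Hence $\Sigma_v\preceq\alpha^{-1}\Sigma_u$. All the forms $\Sigma_u$ with $u\in\ri C$ therefore give the same Hilbert space completion $\cH$ of $\cF$, with equivalent norms, and every $\Sigma_v$ extends to a bounded form on $\cH$. The backup extends to a bounded map $T:\cH\to\cL$, given by $TF(z)=\Sigma_{\phi(z)}(F,1)$.

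The next lemma is a Kiefer--Wolfowitz theorem for the quotient of $\cH$ by $\ker T$.

\begin{lemma}\label{lem:design}
For every $D>d$ there are $u\in\ri C$ and a $\Sigma_u$-orthonormal basis $m_1,\dots,m_r$ of the $\Sigma_u$-orthogonal complement of $\ker T$, such that
\[
\tau(v):=\sum_{j=1}^r\Sigma_v(m_j,m_j)\le D\qquad\text{for all }v\in\bar C .
\]
\end{lemma}

\begin{proof}
Fix $u_0\in\ri C$ and use $\Sigma_{u_0}$ as the inner product of $\cH$. Regard each $\Sigma_v$ as a bounded self-adjoint operator. It is invertible when $v\in\ri C$. Identify the range of $T$ with $\R^r$, where $1\le r\le d$. The matrix $R(u)=T\Sigma_u^{-1}T^*$ is positive definite and depends smoothly on $u\in\ri C$.

Let $\epsilon=1-d/D$. Let $u=(1-\epsilon)v^\star+\epsilon u_0$, with $v^\star\in\bar C$, minimize $\log\det R$ over the compact set $(1-\epsilon)\bar C+\epsilon u_0\subseteq\ri C$. Put
\[
m_j=\Sigma_u^{-1}T^*R(u)^{-1/2}e_j,\qquad j\in[r].
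\]
These vectors are $\Sigma_u$-orthonormal, and they are $\Sigma_u$-orthogonal to $\ker T$, which has codimension $r$.

The derivative of $\log\det R$ at $u$ in a direction $v$ is
\[
-\tr\bigl(R(u)^{-1}T\Sigma_u^{-1}\Sigma_v\Sigma_u^{-1}T^*\bigr)=-\tau(v).
\]
So optimality gives $\tau(v)\le\tau(v^\star)$ for all $v\in\bar C$. Finally, $r=\tau(u)\ge(1-\epsilon)\tau(v^\star)$, and hence $\tau(v^\star)\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}(c)]
Fix $D>d$ and apply Lemma~\ref{lem:design}. Realize $\cH$ as the closure of $\cF$ in $L^2(Q_u)$, and choose measurable versions of the $m_j$. For $x\in\cX$, define $k_x=\sum_jm_j(x)\,m_j\in\cH$.

For $F\in\cF$, the element $\int F(x)k_x\,Q_u(\dd x)$ is the orthogonal projection of $F$ onto the complement of $\ker T$. It has the same image under $T$ as $F$. Together with the orthonormality of the $m_j$, this gives
\begin{equation}\label{eq:repro}
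\int F(x)\,\Sigma_{\phi(z)}(k_x,1)\,Q_u(\dd x)=\P F(z),\qquad\int\Sigma_{\phi(z)}(k_x,k_x)\,Q_u(\dd x)=\tau(\phi(z)).
\end{equation}
Define
\[
p_\pm(x|z)=\frac{1}{4\sqrt D}\Bigl[\Sigma_{\phi(z)}\bigl(\sqrt D\pm k_x,\ \sqrt D\pm k_x\bigr)+D-\tau(\phi(z))\Bigr].
\]
These functions are nonnegative, by Lemma~\ref{lem:design}. They are linear in $\phi(z)$, because $\cL$ contains the constants. By Eq.~\eqref{eq:repro} with $F=1$,
\[
\int p_\pm(x|z)\,Q_u(\dd x)=\frac{2D\pm2\sqrt D}{4\sqrt D}=\frac{\sqrt D\pm1}{2}.
\]
So $\P_\pm(\dd x|z)=\frac{2}{\sqrt D\pm1}\,p_\pm(x|z)\,Q_u(\dd x)$ are linear kernels. Since $p_+-p_-=\Sigma_{\phi(z)}(k_x,1)$, Eq.~\eqref{eq:repro} yields
\[
\P F=\tfrac{\sqrt D+1}{2}\,\P_+F-\tfrac{\sqrt D-1}{2}\,\P_-F\qquad\text{for all }F\in\cF .
\]
Letting $D\downarrow d$ proves that $\Gamma(\P)\le\sqrt d$.
\end{proof}

For the matching lower bound, we use an inequality that every linear kernel satisfies.

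\begin{lemma}\label{lem:witness}
Let $\P$ be a kernel from states $\{y_s\}$ to states $\{x_s\}$, $s\in\{\pm1\}^n$. Suppose that $\cL$ consists of the affine functions of $s$, and that there are greedy value functions with $G_i(x_s)=s_i$. Then, for any fixed action $a$,
\[
\Gamma(\P)\ \ge\ J(\P):=\E_s\sum_is_i\,\P G_i(y_s,a).
\]
\end{lemma}

\begin{proof}
A linear kernel has the form $\P'(x_{s'}|y_s,a)=\alpha(s')+b(s')^\top s$. Nonnegativity for all $s$ gives $\|b(s')\|_1\le\alpha(s')$. Averaging over $s$ gives $\sum_{s'}\alpha(s')=1$. Hence $|J(\P')|=|\sum_{s'}b(s')^\top s'|\le1$. A signed mixture of weight $\Gamma$ therefore has $J\le\Gamma$.
\end{proof}

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:root}]
Let $n=\lfloor\sqrt{d-1}\rfloor^2$, and use the states $x_s$ of Appendix~\ref{app:sep}. Let $\xi$ be uniform on $\{\xi\in\{\pm1\}^n:\sum_i\xi_i=\sqrt n\}$. This set is nonempty, because $n$ and $\sqrt n$ have the same parity. By symmetry, $\E\xi_i=1/\sqrt n$. Since $(\sum_i\xi_i)^2=n$, we also have $\E\xi_i\xi_j=0$ for $i\ne j$.

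Let $\alpha_s$ be the law of $x_{s'}$, where $s'_i=s_i\xi_i$. Under $\alpha_s$, the mean of $s_i'$ is $s_i/\sqrt n$ and the mean of $s'_is'_j$ is zero. By Lemma~\ref{lem:two}, $\alpha_s\{U_{w,M}\le t\}$ is therefore an affine function of $s$. Apply Lemma~\ref{lem:build}, with $\cW$ the space of affine functions, which has dimension $n+1\le d$. The resulting closed kernel has $J(\P)=\sqrt n$, and Lemma~\ref{lem:witness} completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

\subsection{Counting cliques}

The exact maximum in the next lemma is known \cite{wood2007}. We include a short proof of the bound that we use.

\begin{lemma}\label{lem:clique}
A graph with $W$ vertices and edges in total has at most $2^{\sqrt{2W}}$ cliques, counting the empty one.
\end{lemma}

\begin{proof}
We use induction on $W$. The cases $W\le1$ are immediate. Let $W\ge2$ and $\sigma=\sqrt{2W}\ge2$. Take a vertex of minimum degree, and write this degree as $j-1$. Then $W\ge j+\binom j2$, so $j\le\sigma$. The vertex lies in at most $2^{j-1}$ cliques.

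Deleting it lowers $W$ by $j$, and $\sqrt{2(W-j)}\le\sigma-j/\sigma$. Since $2^{-t}\le1-t/2$ on $[0,1]$, the total number of cliques is at most
\[
2^\sigma\Bigl(1-\frac{j}{2\sigma}\Bigr)+2^{j-1}=2^\sigma-\frac j2\Bigl(\frac{2^\sigma}{\sigma}-\frac{2^j}{j}\Bigr)\le2^\sigma .
\]
The last step holds because $2^t/t$ is increasing on $[2,\infty)$ and takes the same value at $1$ and $2$.
\end{proof}

\subsection{The outer columns of Table~\ref{tab}}\label{app:outer}

\paragraph{Linear kernels.} Mutually singular probability measures are linearly independent, so at most $d$ of them occur as next-state laws. This bounds the number of deterministic successor menus by $d$. Margin one forces $G_i=s_i$ almost surely under $\P(\cdot|z_s)$, so it also gives $2^n\le d$. Tabular MDPs attain both bounds. Clearly $\Gamma=1$.

\paragraph{Complete kernels.} Give $y_s$ and $x_s$ the single feature $(1,s)$, suitably scaled, and let $y_s$ lead to $x_s$. This kernel is complete. With $s\in[-1,1]^{d-1}$, it has infinitely many successor menus. With $s\in\{\pm1\}^{d-1}$, it transmits $d-1$ bits with margin one, and Lemma~\ref{lem:witness} gives $\Gamma\ge d-1$.

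Conversely, let $\P$ be complete and transmit $n$ bits. If $\sum_ia_i\P G_i$ is constant, then evaluating it at $z_s$ and $z_{-s}$, with $s$ the sign pattern of $a$, shows that $a=0$. So $1,\P G_1,\dots,\P G_n$ are linearly independent in $\cL$, and $n\le d-1$.

Finally, fix $\epsilon>0$ and choose a basis $\phi(z_1),\dots,\phi(z_r)$ of the span of $\phi(\cZ)$ whose volume is within a factor $1+\epsilon$ of the supremum. Then $\phi(z)=\sum_i\ell_i(z)\phi(z_i)$, with $|\ell_i|\le1+\epsilon$ and $\sum_i\ell_i=1$. The measures $\frac12\sum_i(1+\epsilon\pm\ell_i(z))\P(\cdot|z_i)$ are nonnegative, are linear in $\phi(z)$, and have masses $((1+\epsilon)r\pm1)/2$. By completeness, their difference agrees with $\P(\cdot|z)$ on every $G_w$. Hence $\Gamma(\P)\le d$.

\end{document}
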